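# Sparse representer theorems for learning with mixed hard/soft pointwise constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—The representer theorem of Gnecco, Gori, Melacci, and Sanguineti expands the solution of a constrained learning problem in $W^{k,2}(\mathbb R^d)$ into translates of a Green's function, one for each constrained point. We show that, in two general situations, almost all these terms vanish exactly when unilateral constraints are imposed at $M$ random points. For bounds on the outputs that zero satisfies strictly, only $O(M^{1-\delta})$ terms survive, with no regularity assumption on the solution. For nonlinear and possibly nonconvex constraints with regular contact of dimension at most $m$, and $2k\ge d+3$, only $O(M^\theta)$ terms survive, where
$$\theta=\frac{2m}{2m+(d-m)(2k-d+m)}.$$
A matching lower bound holds throughout a class of convex problems. For that class we also find the exact orders of the error and of the expected probability of violating a new constraint.

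**Index Terms**—Representer theorems, support constraints, sparsity, sampled constraints, metric entropy, mean porosity.

## I. INTRODUCTION

Prior knowledge about a learning task often takes the form of a rule that must hold at every input. A practical way to use such a rule is to enforce it on unsupervised examples. These are cheap, but each may add a term to the learned model. It is therefore important to know how many of them actually do.

The framework considered here is due to Gnecco, Gori, Melacci, and Sanguineti [1]; see also [2]. Under a nonsingularity condition on the constraints, their main result [1, Theorem IV.1] writes each local minimizer as the convolution of a Green's function with a sum of *constraint reactions*. Constraints with nonzero reaction are called *support constraints*. The theorem allows every constraint to be one. Likewise, the general representer theorems [3]–[5] give expansions whose length grows linearly with the number of measurements. Discretizations of shape constraints in kernel spaces, with error bounds, are studied in [6], [7].

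For sampled constraints, scenario theory [8] bounds the violation probability in terms of the *observed* number of support constraints. A priori guarantees are available in terms of margins [9], or when the multiplier has a bounded density [10]. These results do not determine the length of the expansion. For noisy classification, the number of support vectors grows linearly [11]. Power laws for noiseless classification were derived by scaling arguments in [12]. Exact sparsity has recently been proved for Gaussian mixture likelihoods [13], by a method that depends on analyticity.

We strengthen the theorem of [1] by bounding a priori the number of its nonzero terms. To our knowledge, these are the first sublinear bounds, and the first sharp rates, for this multivariate problem. They concern the exact minimizer, with no pruning and no sparsity penalty.

Several known ideas enter the proofs. The use of entropy to count the random points on a curve is taken from [14]. Our coding lemma adapts the partitions of [15] and the tree coding of [16]. That a sign condition on the obstacle excludes interior points from a contact set is classical for plates [17]. We quantify this through mean porosity, a notion studied in [18]. The lower bound uses an energy inequality in the style of [19], Bakhvalov's bump-function argument (see [20]), and Efron's leave-one-out argument [21].

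Section II sets up the problem, and Section III deals with existence and convergence of solutions. Section IV contains the representer theorem, and Section V shows that it is sharp. Case studies and a discussion follow in Sections VI and VII. Proofs are in the Appendix.

## II. FORMULATION OF THE LEARNING PROBLEM

Let $k>d/2$ be an integer and $\mathcal F=W^{k,2}(\mathbb R^d)^n$. Given a vector differential operator $P$ of order $k$ with constant coefficients and weights $\gamma_j>0$, set
$$\langle f,v\rangle=\sum_{j=1}^n\gamma_j\int Pf_j\cdot Pv_j\,dx,\qquad L=(P^*)^tP .$$
We assume that the induced norm $\|\cdot\|$ is equivalent to the Sobolev norm, that is, that the symbol of $L$ satisfies
$$\hat L(\xi)\asymp(1+|\xi|^2)^k. \tag{1}$$
The Green's function $g$, defined by $\hat g=1/\hat L$, lies in $W^{k,2}$. With $\gamma=\operatorname{diag}(\gamma_j)$,
$$\langle g(\cdot-x)\gamma^{-1}e,v\rangle=e\cdot v(x)\qquad(e\in\mathbb R^n,\ v\in\mathcal F). \tag{2}$$

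The soft constraints come from a fixed finite set $X_S$, possibly empty, with labels $y_x$. The objective is
$$\mathcal E(f)=\frac12\|f\|^2+\frac{\mu}{|X_S|}\sum_{x\in X_S}V(f(x),y_x), \tag{3}$$
where $\mu\ge0$ and $V\ge0$ is $C^1$ in its first argument.

The hard constraints have the form $f(x)\in\mathcal C_x$ for $x\in X_H=X_0\cup\{x^{(1)},\dots,x^{(M)}\}$. The set $X_0$ is fixed and finite. On it the $\mathcal C_x\subseteq\mathbb R^n$ are arbitrary closed sets, which covers bilateral and unilateral constraints. The points $x^{(h)}$ are drawn independently from a law $\pi$ with bounded density and compact support $K$. Almost surely they are distinct and lie outside $X_0\cup X_S$. At these points,
$$\mathcal C_x=\{\zeta\in\mathbb R^n:\phi_i(x,\zeta)\ge0,\ i=1,\dots,q\}, \tag{4}$$
with $\phi_i\in C^1(\mathbb R^d\times\mathbb R^n)$. Gradients with respect to the value of $f$ are written $\nabla_f$.

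**Problem LSPC (Learning with Sampled Pointwise Constraints).** Minimize $\mathcal E$ on $\mathcal F$ subject to $f(x)\in\mathcal C_x$ for all $x\in X_H$.

**Problem LHC (Learning with Holonomic Constraints).** Minimize $\mathcal E$ subject to the constraints on $X_0$ and to the constraints (4) at every $x\in K$.

The problem of [1] corresponds to $M=0$. Write $u_i^f(x)=\phi_i(x,f(x))$. The number of active sampled points and the violation probability are
$$N_a(f)=|\{h:\min_iu_i^f(x^{(h)})=0\}|,\qquad \operatorname{Viol}(f)=\pi\{x:\min_iu_i^f(x)<0\}.$$
Positive constants $c,C$, including those implicit in $\asymp$, never depend on $M$, on the sample, or on the minimizer of Problem LSPC.

## III. EXISTENCE AND CONVERGENCE OF OPTIMAL SOLUTIONS

The following compactness result is of a standard kind. It lets us pass from local to global statements.

**Theorem III.1.** *Let Problem LHC be feasible. Its global minimizers form a nonempty compact set $\mathcal F^*$, and Problem LSPC has a global minimizer. For each open $\mathcal U\supseteq\mathcal F^*$, with probability at least $1-Ce^{-cM}$ all global minimizers of Problem LSPC lie in $\mathcal U$.*

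## IV. THE SPARSE REPRESENTER THEOREM FOR PROBLEM LSPC

The sharp bound depends on how the limiting solution touches the constraints.

**Definition IV.1.** Let $0\le m\le d-1$ and $\phi_i\in C^2$. Let $f^*\in\mathcal F\cap C^2$ satisfy $u_i^{f^*}\ge0$ on $K$ for all $i$. Put $\Gamma_i=K\cap\{u_i^{f^*}=0\}$ and $\Gamma=\bigcup_i\Gamma_i$. We call $f^*$ *$m$-regular* if the following hold.

- **(R1)** $\Gamma\cap X_0=\emptyset$, and the density of $\pi$ is bounded away from zero on a neighborhood of $\Gamma$ in $\mathbb R^d$.
- **(R2)** For each $x\in\Gamma$ there is $e\in\mathbb R^n$ with $\nabla_f\phi_i(x,f^*(x))\cdot e>0$ for all $i$ such that $x\in\Gamma_i$.
- **(R3)** The Hessian of $u_i^{f^*}$ has rank at least $d-m$ at each point of $\Gamma_i$.

Condition (R2) is the Mangasarian–Fromovitz constraint qualification (MFCQ). For $m=d-1$, condition (R3) only asks that the Hessian be nonzero. The sets $\Gamma_i$ need not be manifolds.

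**Theorem IV.2 (Sparse representer theorem).**

*(i) For every local minimizer $f^o$ of Problem LSPC there are unique vectors $c_x\in\mathbb R^n$ such that*
$$\mathcal E'(f^o)v=\sum_{x\in X_H}c_x\cdot v(x)\qquad(v\in\mathcal F). \tag{5}$$
*Consequently,*
$$f^o=\gamma^{-1}\Big[\sum_{x\in X_H}c_x\,g(\cdot-x)-\frac{\mu}{|X_S|}\sum_{x\in X_S}\nabla_fV(f^o(x),y_x)\,g(\cdot-x)\Big]. \tag{6}$$
*One has $c_x\cdot t\ge0$ for each $t$ in the contingent cone of $\mathcal C_x$ at $f^o(x)$. In particular, the number $N_s(f^o)$ of sampled points with $c_x\neq0$ is at most $N_a(f^o)$. If $\mathcal C_x$ is described by $C^1$ constraints satisfying MFCQ at $f^o(x)$, then $c_x$ is a combination of the gradients of the active constraints, with nonnegative coefficients for the unilateral ones.*

*(ii) Let $X_0=\emptyset$, and let the sampled constraints be $a_j\le f_j(x)\le b_j$, where $-\infty\le a_j<0<b_j\le\infty$. There is $\delta>0$, depending only on $d$ and $L$, with the following property. For every $R$ there is $C$ such that, with probability at least $1-CM^{-2}$, every local minimizer with $\|f^o\|\le R$ satisfies*
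$$N_s(f^o)\le N_a(f^o)\le CM^{1-\delta}.$$
*The choice $R^2=2\mathcal E(0)$ covers all global minimizers.*

*(iii) Let $2k\ge d+3$, let $f^*$ be $m$-regular, and put*
$$\tau=2k-d+m,\qquad\theta=\frac{2m}{2m+(d-m)\tau}. \tag{7}$$
*There is a deterministic open neighborhood $\mathcal U$ of $f^*$ in $\mathcal F$, independent of $M$, such that with probability at least $1-CM^{-2}$ every local minimizer $f^o\in\mathcal U$ satisfies*
$$N_s(f^o)\le N_a(f^o)\le CM^\theta\qquad\text{and, if } m\ge1,\qquad \operatorname{Viol}(f^o)\le CM^{\theta-1}. \tag{8}$$
*If Problem LHC is feasible and every element of $\mathcal F^*$ is $m$-regular, the same conclusion holds for all global minimizers.*

**Remark IV.3.** Part (i) recovers the representation in [1, Theorem IV.1], with the opposite sign convention for multipliers. The expansion needs neither a nonsingular Jacobian nor $X_H\cap X_S=\emptyset$. Moreover, the proof of (5) uses neither (1) nor the fact that the domain is $\mathbb R^d$. This part is a routine argument in the spirit of [3]. The new content lies in (ii), (iii), and the lower bounds below.

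**Remark IV.4.** For $m=0$ the length of (6) stays bounded as $M\to\infty$. The order $2k$, rather than $k$, appears in (7) because the total reaction $\sum_x|c_x|$ stays bounded. Thus $Lf^o$ is a measure of bounded mass.

## V. SHARPNESS OF THE REPRESENTATION

The exponent $\theta$ is attained by convex instances whose limiting reaction is spread over a contact manifold. We write $\mathcal H^m$ for $m$-dimensional surface measure.

**Theorem V.1.** *Let $2k\ge d+3$, $1\le m\le d-1$, $X_0=\emptyset$, and $q=1$. Let $V$ be convex in its first argument, and let $\phi=\phi_1\in C^{2k}$ be concave in its second. Suppose that $f^*$ is $m$-regular and that $\Gamma$ is a nonempty compact $m$-dimensional $C^{2k}$ submanifold without boundary. Suppose also that*
$$\mathcal E'(f^*)v=\int_\Gamma\lambda(x)\,\nabla_f\phi(x,f^*(x))\cdot v(x)\,d\mathcal H^m\qquad(v\in\mathcal F), \tag{9}$$
*where $\lambda$ lies between two positive constants. Then, with probability at least $1-CM^{-\theta}$, the unique solution of Problem LSPC satisfies*
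$$N_s(f^o)\asymp N_a(f^o)\asymp M^\theta,\qquad\|f^o-f^*\|\asymp M^{-(1-\theta)/(d-m)}. \tag{10}$$
*Moreover, $\mathbb E\operatorname{Viol}(f^o)\asymp M^{\theta-1}$ for large $M$. Finally, every combination $f$ of at most $s$ translates of $g$, with $s\ge1$ and arbitrary centers and vector coefficients, satisfies*
$$\|f-f^*\|\ge c\,s^{-\tau/(2m)}. \tag{11}$$

Since $\theta\tau/(2m)=(1-\theta)/(d-m)$, no expansion of the same length as $f^o$ approximates $f^*$ better by more than a constant factor. The limiting reaction in (9) is singular with respect to $\pi$, so this regime lies outside the bounded-density condition of [10].

## VI. CASE STUDIES

In both cases $n=q=1$, $\gamma=1$, $X_S=X_0=\emptyset$, and the constraint is $f(x)\ge\psi(x)$.

### A. A polynomial obstacle

Let $L=(1-\Delta)^k$, $2k\ge d+3$, and $1\le m\le d-1$. Let $\pi$ be uniform on the ball $K=\{|x|\le2\}$. Write $x=(x',x'')\in\mathbb R^{m+1}\times\mathbb R^{d-m-1}$, and set
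$$\Gamma=\{|x'|=1,\ x''=0\},\qquad f^*=g*\mathcal H^m|_\Gamma .$$
Then $f^*\in\mathcal F$ satisfies (9) with $\lambda=1$, and $f^*\in C^2$ by Lemma A.1 below. By symmetry there are constants $\alpha,\beta$ such that $f^*=\alpha$ and $\nabla f^*=\beta(x',0)$ on $\Gamma$. Hence $f^*-\alpha-\frac\beta2(|x'|^2-1)=O(\operatorname{dist}(x,\Gamma)^2)$ on $K$. For large $B$, the quartic
$$\psi(x)=\alpha+\tfrac\beta2(|x'|^2-1)-B\big[(|x'|^2-1)^2+|x''|^2\big]$$
therefore satisfies $f^*-\psi\ge\operatorname{dist}(\cdot,\Gamma)^2$ on $K$, with $f^*=\psi$ on $\Gamma$. All hypotheses of Theorem V.1 hold, so $\theta$ cannot be lowered for any such $(d,k,m)$.

For instance, if $d=2$, $k=3$, and $m=1$, the number of support constraints has order $M^{2/7}$ and the error has order $M^{-5/7}$. The error is thus much smaller than the typical distance $M^{-1/2}$ between sampled points.

### B. An obstacle with full contact

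Without some hypothesis such as those in (ii) or (iii), no power saving is possible.

**Proposition VI.1.** *Let $\pi$ be uniform on $K=[0,1]^d$ and let $\psi=g*\mathbf 1_K$. Then $N_s(f^o)\ge cM/\log M$ with probability at least $1-CM^{-2}$.*

## VII. DISCUSSION

For regular contact, the growth of the representer expansion is governed by the order of the regularizer and the dimension of the contact set. For output bounds, some power saving occurs whatever the supervised data are. This includes $f_j\ge-\epsilon$ for every fixed $\epsilon>0$.

Some questions remain open. We do not know the best $\delta$ in (ii). The exact nonnegativity constraint $f_j\ge0$ is covered only under the hypotheses of (iii). We have not determined the sharp exponent when $2k\in\{d+1,d+2\}$, and we have not treated operators of infinite order.

## APPENDIX: TECHNICAL LEMMAS AND PROOFS

By enlarging constants, we may assume that $M$ is large. Let $\#(B)$ be the number of sampled points in a deterministic Borel set $B$. For integers $s\ge1$, the binomial law gives
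$$\begin{gathered}\mathbb P\{\#(B)\ge2M\pi(B)+s\}\le e^{-s},\qquad \mathbb P\{\#(B)=0\}\le e^{-M\pi(B)},\\ \mathbb P\{\#(B)\ge s\}\le(M\pi(B))^s.\end{gathered} \tag{12}$$
A *cube of level $j$* is a half-open dyadic cube of side $2^{-j}$. We often use that all norms on polynomials of bounded degree are equivalent, after rescaling a ball or cube to unit size.

For a measure $\nu$ with total variation $\|\nu\|_1$, define
$$\omega_r(t)=\frac{r}{(r+t)^{d+1}},\qquad\rho_\nu(x,r)=\int\omega_r(|x-y|)\,d|\nu|(y).$$
If $Y$ is a $cr$-separated set, summing under the integral gives
$$\sum_{x\in Y}\rho_\nu(x,r)\le Cr^{-d}\|\nu\|_1. \tag{13}$$

**Lemma A.1.** *Let $f=g*\nu$ with $\|\nu\|_1<\infty$. Then $\|f\|_{C^{0,1/2}}\le C\|\nu\|_1$. If $2k\ge d+3$, also $\|f\|_{C^{2,1/2}}\le C\|\nu\|_1$. On each ball $B(x,r)$ one can write $f=p+e$, where $p$ is a polynomial of degree at most $2k$ and*
$$\sup|e|+r^{1/2}[e]_{C^{0,1/2}}\le Cr^{2k}\rho_\nu(x,r). \tag{14}$$
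*For scalar $\nu$, the constants depend only on $d$ and $L$.*

**Proof.** A smooth dyadic partition of unity in frequency gives $g=\sum_{i\ge0}g_i$. By (1), $|D^\alpha\hat g|\le C_\alpha(1+|\xi|)^{-2k-|\alpha|}$. Integration by parts yields
$$|D^\alpha g_i(y)|\le C_\alpha2^{i(d-2k+|\alpha|)}(1+2^i|y|)^{-d-2}. \tag{15}$$
The global bounds follow by interpolating and summing over $i$, since $2k-d\ge1$, respectively $2k-d\ge3$.

If $2^ir>1$, then on $B(x,r)$,
$$|D^\alpha g_i*\nu|\le C2^{i(d-2k+|\alpha|)}r^d\rho_\nu(x,r)\qquad(|\alpha|\le1).$$
The sum of these terms therefore satisfies (14). For the remaining terms, use
$$\sum_{2^ir\le1}2^{i(d+1)}(1+2^it)^{-d-2}\le C(r+t)^{-d-1}.$$
This bounds the derivatives of order $2k+1$ of their sum by $C\rho_\nu(x,r)/r$ on the ball. Take $p$ to be the Taylor polynomial of degree $2k$ of that sum at $x$. ∎

**Lemma A.2.** *Fix $R$ and $0\le m\le d-1$. Let $\ell=2^{-J}$, $J\ge1$, and $\varepsilon=\ell^{2k-d+m}$. Call $(f,Z)$ admissible if $f=g*\nu$ with $\|\nu\|_1\le R$, and $Z\subseteq K$ meets at most $R2^{jm}$ cubes of level $j$ for each $0\le j\le J$. There is a finite family $\mathcal G$ of pairs $(\tilde f,D)$, with $\tilde f$ piecewise polynomial on a finite union of cubes $D$, such that each admissible pair satisfies*
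$$Z\subseteq D,\qquad|f-\tilde f|\le C\varepsilon\ \text{ on }D$$
*for some member of $\mathcal G$. If $m\ge1$, then $\log|\mathcal G|\le C\ell^{-m}$. If $m=0$, then $\log|\mathcal G|\le CJ$ and each $D$ consists of at most $R$ cubes of level $J$.*

**Proof.** Let $e(Q)$ be the error of best uniform approximation of $f$ on $Q$ by polynomials of degree at most $2k$. By (13) and (14),
$$\sum_{Q\text{ of level }j}\frac{e(Q)}\varepsilon\le C\ell^{-m}2^{(J-j)(2k-d)}. \tag{16}$$
Call such a polynomial *quantized on $Q$* if its coefficients lie in $\varepsilon\mathbb Z$ once $Q$ is rescaled to the unit cube. Some quantized $p_Q$ has $|f-p_Q|\le e(Q)+C\varepsilon$ on $Q$. At most $C(1+t/\varepsilon)^C$ quantized polynomials lie within uniform distance $t$ of a given polynomial.

If $m=0$, use the $p_Q$ on the cubes of level $J$ that meet $Z$. There $e(Q)\le C\varepsilon$ by (16). Since $f$ is bounded, there are at most $e^{CJ}$ choices of cubes and polynomials.

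If $m\ge1$, build a forest $\mathcal T$ whose roots are the cubes of level $0$ that meet $Z$. Split a node $Q$ of level $j$ if $j<J$ or $e(Q)>\varepsilon$, and keep the children that meet $Z$. Admissibility bounds the number of nodes up to level $J$, and (16) bounds the number of later ones. Hence $|\mathcal T|\le C\ell^{-m}$. The leaves are disjoint and cover $Z$. Let $D$ be their union, and set $\tilde f=p_Q$ on each leaf.

We count these objects by encoding them. The shape of $\mathcal T$ takes $O(1+|\mathcal T|)$ bits, and the root polynomials take $O(J)$ bits. If $Q'$ is a child of $Q$, then $|p_{Q'}-p_Q|\le2e(Q)+C\varepsilon$ on $Q'$. List the quantized polynomials on $Q'$ by distance from $p_Q$, and record the rank of $p_{Q'}$ in a prefix-free code for the integers. This takes $C+C\log(1+e(Q)/\varepsilon)$ bits.

For $j\le J$, Jensen's inequality, (16), and the monotonicity of $N\mapsto N\log(1+a/N)$ give
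$$\sum_{Q\in\mathcal T\text{ of level }j}\log\Big(1+\frac{e(Q)}\varepsilon\Big)\le C2^{jm}(J-j+1).$$
For $j>J$, the same sum is bounded by (16). Summing over $j$ shows that $C\ell^{-m}$ bits suffice. ∎

### Proof of Theorem III.1

Let $\mathcal E^*$ be the infimum in Problem LHC. Suppose that $f_j$ satisfies the constraints on $X_0$ and on an $\eta_j$-dense subset of $K$, where $\eta_j\to0$, and that $\limsup\mathcal E(f_j)\le\mathcal E^*$. A subsequence converges weakly, and uniformly on compact sets, to some $f$ that is feasible for Problem LHC. Weak lower semicontinuity gives $f\in\mathcal F^*$ and $\mathcal E(f_j)\to\mathcal E(f)$. The loss terms converge, so the norms converge, and the convergence is strong.

Applied to a minimizing sequence, and then to sequences in $\mathcal F^*$, this shows that $\mathcal F^*$ is nonempty and compact. The same weak compactness gives existence for Problem LSPC, whose minimum is at most $\mathcal E^*$. The argument also shows that, for some $\eta>0$, all its global minimizers lie in $\mathcal U$ whenever the sample is $\eta$-dense in $K$. By (12), this fails with probability at most $Ce^{-cM}$. ∎

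### Proof of Theorem IV.2 (i)

If $v$ vanishes on $X_H$, then $f^o+tv$ is feasible for all real $t$, so $\mathcal E'(f^o)v=0$. Thus $\mathcal E'(f^o)v$ depends only on $v|_{X_H}$, which can be prescribed freely. This gives (5) and uniqueness, and (2) gives (6).

Let $t=\lim(\zeta_j-f^o(x))/s_j$, with $\zeta_j\in\mathcal C_x$ and $s_j\downarrow0$. Take $\chi\in C_c^\infty$ equal to $1$ at $x$ and to $0$ on the rest of $X_H$. The functions $f^o+(\zeta_j-f^o(x))\chi$ are feasible, so $c_x\cdot t\ge0$. Under MFCQ, the contingent cone equals the cone defined by the linearized active constraints [22, Chapter 6]. Farkas' lemma then gives the last assertion. ∎

### Proof of Theorem IV.2 (ii)

We show that, around its points, the contact set has holes at a fixed proportion of all scales.

*Step 1: the reactions.* By (i), $c_{x,j}\ge0$ if $f^o_j(x)=a_j$, $c_{x,j}\le0$ if $f^o_j(x)=b_j$, and $c_{x,j}=0$ otherwise. Taking $v=f^o$ in (5) gives $\sum_x|c_x|\le C$. Hence $f^o=g*\nu$ with $\nu$ atomic and $\|\nu\|_1\le C$.

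Fix $j$ with $a_j$ finite. Upper bounds are treated in the same way after a change of sign. Put
$$u=f_j^o-a_j,\qquad Z=K\cap\{u=0\},\qquad\sigma=Lu=\nu_j+|a_j|\hat L(0)\,dx .$$
The negative atoms of $\sigma$ lie in $X_S$ or in $\{f^o_j=b_j\}$. By the Hölder bound in Lemma A.1, the latter set is at distance at least some constant $d_1>0$ from $Z$. Write $\rho=\rho_\sigma$. Since $|\sigma|=|\nu_j|+|a_j|\hat L(0)\,dx$, estimate (14) holds for $u$ with this $\rho$, and
$$c\le\rho(x,r)\le Cr^{-d}\qquad(r\le1). \tag{17}$$

*Step 2: dense zeros force $\rho$ to decrease.* We have $\omega_r(t)/\omega_{2r}(t)=\frac12\big(\frac{2r+t}{r+t}\big)^{d+1}$. Thus $\rho(x,r)\le2^d\rho(x,2r)$ always. Also, for a suitable $\Lambda=\Lambda(d)\ge\sqrt d$, the ratio is at most $0.6$ when $t\ge\Lambda r$. Therefore
$$\rho(x,r)\le0.6\,\rho(x,2r)+r^{-d}|\sigma|(B(x,\Lambda r)).$$

Suppose that $r\le1$, that $\sigma\ge0$ on $B=B(x,2\Lambda r)$, and that each point of $B$ is within $\eta r$ of $Z$, where $\eta\le1$. On $B(x,3\Lambda r)$ write $u=p+e$ as in Lemma A.1. Because $\omega_{3\Lambda r}\le3\Lambda\omega_r$, the bound in (14) is at most $H=Cr^{2k}\rho(x,r)$.

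On the larger ball, $|p|\le H$ at points of $Z$, and $|\nabla p|\le Cr^{-1}\sup_B|p|$. Hence $\sup_B|p|\le H+C\eta\sup_B|p|$, so $\sup_B|p|\le2H$ for small $\eta$. Comparing each point of $B$ with a nearby zero now gives $\sup_B|u|\le C\eta^{1/2}H$.

Choose $0\le\chi\in C_c^\infty(B)$, equal to $1$ on $B(x,\Lambda r)$, with $|L\chi|\le Cr^{-2k}$. Then
$$\sigma(B(x,\Lambda r))\le\int\chi\,d\sigma=\int u\,L\chi\le C\eta^{1/2}r^d\rho(x,r).$$
Fix $\eta=\eta(d,L)$ so small that $C\eta^{1/2}\le0.2$. Under the stated assumptions we obtain
$$\rho(x,r)\le\tfrac34\,\rho(x,2r). \tag{18}$$

*Step 3: many scales have holes.* Put $r_i=2^{-i}$. Call $i$ *porous at $x$* if $B(x,2\Lambda r_i)$ contains a point at distance greater than $\eta r_i$ from $Z$. Define $\beta$ by $2\beta=\log(4/3)/\log(2^{d+2}/3)$. For large $J$, let $J_0=\lceil\beta J\rceil$.

Take $x\in Z$ with $\operatorname{dist}(x,X_S)>2\Lambda r_{J_0}$. Since $2\Lambda r_{J_0}<d_1$, we have $\sigma\ge0$ on $B(x,2\Lambda r_{J_0})$. If $N$ of the levels in $(J_0,J]$ are porous at $x$, then (17) and (18) give
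$$c\le\rho(x,r_J)\le2^{dN}(3/4)^{J-J_0-N}\,C2^{dJ_0}.$$
Taking logarithms yields $N+J_0\ge2\beta J-C$. Thus $N\ge\beta J/2$ for large $J$.

*Step 4: the volume near $Z$.* Let $H_i=\{y:\eta r_i/2<\operatorname{dist}(y,Z)\le3\Lambda r_i\}$. These sets lie in the $3\Lambda$-neighborhood $\Omega$ of $K$, and their overlap is bounded in terms of $\eta$ and $\Lambda$. Define the Marcinkiewicz-type function
$$\Psi(y)=\sum_{i=0}^Jr_i^{-d}\,|H_i\cap B(y,4\Lambda r_i)|.$$
For $x$ as in Step 3, each porous level $i$ provides a ball of radius $\eta r_i/2$ inside $H_i\cap B(x,3\Lambda r_i)$. Hence $\Psi\ge c_1J$ on the cube of level $J$ that contains $x$.

For $s\ge2$ with conjugate exponent $s'$, the Hardy–Littlewood maximal operator $\mathcal M$ has norm at most $C_ds$ on $L^{s'}$ [23, Chapter I]. For $\varphi\ge0$, Fubini's theorem and bounded overlap give
$$\int\Psi\varphi\le C\int_\Omega\mathcal M\varphi\le C_2s|\Omega|^{1/s}\|\varphi\|_{L^{s'}}.$$
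So $\|\Psi\|_{L^s}\le C_2s|\Omega|^{1/s}$. With $s=c_1J/(eC_2)$, Markov's inequality gives $|\{\Psi\ge c_1J\}|\le|\Omega|e^{-s}$. Both $c_1$ and $C_2$ depend only on $d$ and $L$.

The cubes of level $J$ that meet the $2\Lambda r_{J_0}$-neighborhood of $X_S$ have total volume at most $C2^{-d\beta J}$. Consequently, the union $D_J$ of the cubes of level $J$ that meet $Z$ satisfies
$$|D_J|\le C2^{-d\delta J} \tag{19}$$
for some $\delta=\delta(d,L)\in(0,1)$. After enlarging $C$, this holds for all $J\ge0$.

*Step 5: counting.* Choose $J$ with $2^{dJ}\asymp M$. By (19), the cubes of levels $0,\dots,J$ that meet $Z$ form a forest with at most $CM^{1-\delta}$ nodes. Hence $D_J$ belongs to a deterministic family of at most $\exp(CM^{1-\delta})$ sets, each of $\pi$-measure at most $CM^{-\delta}$. By (12) and a union bound, with probability at least $1-\exp(-M^{1-\delta})$ each of them contains at most $CM^{1-\delta}$ sampled points. Summing over the at most $2n$ bounds proves (ii). ∎

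### Proof of Theorem IV.2 (iii)

*Step 1: the reactions.* By (R1), (R2), and a partition of unity, there is $v_0\in C_c^\infty(\mathbb R^d,\mathbb R^n)$ that vanishes on $X_0$ and satisfies $\nabla_f\phi_i(x,f^*(x))\cdot v_0(x)\ge2$ on each $\Gamma_i$. For a small bounded neighborhood $\mathcal U$ of $f^*$, compactness gives
$$\nabla_f\phi_i(x,f(x))\cdot v_0(x)\ge1\qquad\text{whenever } f\in\mathcal U,\ x\in K,\ u_i^f(x)=0.$$
Let $f^o\in\mathcal U$ be a local minimizer. MFCQ holds at each sampled point, so there $c_x=\sum_i\lambda_{x,i}\nabla_f\phi_i(x,f^o(x))$, with $\lambda_{x,i}\ge0$ and the sum over active constraints. Taking $v=v_0$ in (5) gives $\sum\lambda_{x,i}\le C$. Testing with fixed bump functions then bounds $c_x$ for $x\in X_0$. Thus $f^o=g*\nu$ with $\|\nu\|_1\le C$.

By Lemma A.1, these minimizers are uniformly bounded in $C^{2,1/2}$. By the Arzelà–Ascoli theorem, shrinking $\mathcal U$ makes them as close to $f^*$ as we wish in $C^2$ on a fixed ball containing $K$.

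*Step 2: local coordinates.* Fix $i$, and write $u=u_i^{f^o}$ and $u^*=u_i^{f^*}$. Each $x_0\in\Gamma_i$ is an interior minimum of $u^*$ on $K$. By (R3), there are orthonormal coordinates $(y,z)\in\mathbb R^m\times\mathbb R^{d-m}$ centered at $x_0$, a number $\kappa>0$, and a cylinder $W=\{|y|\le a,|z|\le b\}$ on which
$$D_z^2u^*\ge4\kappa I,\qquad|\nabla_zu^*(y,0)|\le\kappa b/2.$$
We choose $W$ inside the neighborhood in (R1). For small $\mathcal U$, we have $D_z^2u\ge2\kappa I$ and $|\nabla_zu(y,0)|\le\kappa b$ on $W$. Hence $u(y,\cdot)$ attains its minimum $h(y)$ at a unique point $z(y)$, and $|z(y)|\le b/2$. By the implicit function theorem, $z(\cdot)$ is uniformly Lipschitz. Moreover,
$$h(y)+\kappa|z-z(y)|^2\le u(y,z)\le h(y)+C|z-z(y)|^2\quad\text{on }W. \tag{20}$$
The interiors of finitely many such cylinders cover $\Gamma_i$. After shrinking $\mathcal U$, they cover $K\cap\{u\le0\}$. It suffices to treat one cylinder and the set $Z=W\cap\{u\le0\}$.

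*Step 3: the scale.* If $m\ge1$, choose a dyadic $\ell\asymp M^{-\theta/m}$ and put $\varepsilon=\ell^\tau$. Then
$$\ell^{-m}\asymp M\varepsilon^{(d-m)/2}\asymp M^\theta. \tag{21}$$
If $m=0$, choose a dyadic $\ell\asymp M^{-1/(d+1/4)}$ and again put $\varepsilon=\ell^\tau$. Since $\tau\ge3$, in both cases $M\ell^d$ grows as a positive power of $M$. By (12), with probability at least $1-CM^{-2}$ each point of each cylinder is within $\ell$ of a sampled point. Assume this event.

If $\min_Ku<0$, the minimum is attained inside a cylinder, at a point where $\nabla u=0$. Since $u\ge0$ at a nearby sampled point, $\min_Ku\ge-C\ell^2$. By (20), $Z$ lies within $C\ell$ of the graph of $z(\cdot)$. So $(f^o,Z)$ is admissible in Lemma A.2, for a fixed $R$. For the corresponding $(\tilde f,D)\in\mathcal G$, the function $\tilde u=\phi_i(\cdot,\tilde f)$ satisfies $|u-\tilde u|\le t$ on $D\cap W$, where $t=C\varepsilon$ is deterministic.

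*Step 4: the case $m\ge1$.* For every member of $\mathcal G$, define the deterministic sets
$$B^+=D\cap W\cap\{\tilde u\le t\},\qquad B^-=D\cap W\cap\{\tilde u<-t\}.$$
By (12) and a union bound, with probability at least $1-2\exp(-\ell^{-m})$ all members satisfy
$$\#(B^+)\le2M\pi(B^+)+C\ell^{-m},\qquad\#(B^-)=0\ \Rightarrow\ M\pi(B^-)\le C\ell^{-m}. \tag{22}$$
For the member chosen in Step 3,
$$Z\subseteq B^+\subseteq W\cap\{u\le2t\},\qquad W\cap\{u<-2t\}\subseteq B^-\subseteq\{u<0\}.$$
In particular, feasibility gives $\#(B^-)=0$.

By (20), the section of $W\cap\{u\le2t\}$ over $y$ has volume at most $C(2t-h(y))_+^{(d-m)/2}$. The section of $W\cap\{u<-2t\}$ has volume at least $c(-2t-h(y))_+^{(d-m)/2}$. The ball giving this lower bound fits in $W$ because $h\ge-C\ell^2$. Since $(2t-h)_+\le(-2t-h)_++4t$, and $\pi$ is comparable to volume on $W$,
$$\pi(B^+)\le C\pi(B^-)+C\varepsilon^{(d-m)/2}.$$
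Together with (21) and (22), this gives $M\pi(Z)\le CM^\theta$ and $\#(Z)\le CM^\theta$. Summing over cylinders and constraints proves (8).

*Step 5: the case $m=0$.* The zeros of $u$ in $W$ lie in $B^0=D\cap W\cap\{|\tilde u|\le t\}$, and $|u|\le2t$ on $B^0$. Now $u$ is uniformly convex on $W$, so each line meets $B^0$ in length at most $C\sqrt t$. As $D$ consists of boundedly many cubes of side $\ell$,
$$M\pi(B^0)\le CM\ell^{d-1}\ell^{3/2}\le C\ell^{1/4}.$$
By (12), the probability that some member of $\mathcal G$ obeying this bound has $\#(B^0)\ge s$ is at most $\ell^{-C}(C\ell^{1/4})^s$. For a large constant $s$, this is at most $CM^{-2}$.

Finally, for global minimizers, cover the compact set $\mathcal F^*$ by finitely many neighborhoods $\mathcal U$ and apply Theorem III.1. ∎

### Proof of Theorem V.1

*Step 1: an energy inequality.* Convexity of $V$, concavity of $\phi$, and (9) give, for every $f\in\mathcal F$,
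$$\mathcal E(f)\ge\mathcal E(f^*)+\int_\Gamma\lambda\,\phi(x,f(x))\,d\mathcal H^m+\tfrac12\|f-f^*\|^2 .$$
Thus $\mathcal F^*=\{f^*\}$. We may assume that (8) and the bounds from Step 1 of the preceding proof hold. Put $w=f^o-f^*$, $u=\phi(\cdot,f^o)$, and $I=\int_\Gamma u_-\,d\mathcal H^m$, where $u_-=\max(-u,0)$. Since $\mathcal E(f^o)\le\mathcal E(f^*)$,
$$\|w\|^2+\int_\Gamma|u|\,d\mathcal H^m\le CI. \tag{23}$$
We will show that $I\le C\varepsilon$, with $\ell$ and $\varepsilon$ as in (21).

*Step 2: sampled points near $\Gamma$.* Cover $\Gamma$ by finitely many $C^{2k}$ embeddings $\Phi:[0,1]^m\to\Gamma$, and fix one. Divide the parameter cube into cubes $Q$ of side $\ell$, and these into cubes $Q'$ of side $\eta\ell$. The dyadic constant $\eta$ will be chosen in Step 4. Until then, only constants marked $C_\eta$ depend on it.

Fix a thin tubular neighborhood of $\Gamma$, of radius $t_0$, on which the density is bounded below. Let $T_{Q'}$ be the least distance to $\Gamma$ of a sampled point in the tube whose nearest-point projection lies in $\Phi(Q')$. Set $T_{Q'}=t_0$ if there is none. Then
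$$\mathbb P\{T_{Q'}>t\}\le\exp\big(-cM(\eta\ell)^mt^{d-m}\big)\qquad(t<t_0).$$
By (21), $\mathbb ET_{Q'}^2\le C_\eta\varepsilon$ and $\mathbb ET_{Q'}^4\le C_\eta\varepsilon^2$.

Two disjoint regions of probabilities $p$ and $p'$ are both empty with probability $(1-p-p')^M\le(1-p)^M(1-p')^M$. Integrating the joint tails shows that distinct $T_{Q'}^2$ have nonpositive covariance. So $\sum\ell^mT_{Q'}^2$ has variance at most $C_\eta\ell^m\varepsilon^2$. By Chebyshev's inequality and the tail bound, with probability at least $1-C_\eta\ell^m$,
$$\text{all }T_{Q'}<t_0\qquad\text{and}\qquad\sum_{Q'}\ell^mT_{Q'}^2\le C_\eta\varepsilon. \tag{24}$$

The gradient of $\phi(\cdot,f^*)$ vanishes on $\Gamma$, and $\mathcal F$ embeds in $C^1$ because $k>d/2+1$. Hence $|\nabla u|\le C\|w\|$ on $\Gamma$. Let $\bar u=u\circ\Phi$, and let $\Phi(y_{Q'})$, with $y_{Q'}\in Q'$, be the projection of the point defining $T_{Q'}$. Feasibility at that point and the $C^2$ bound give
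$$\bar u(y_{Q'})\ge-CT_{Q'}\|w\|-CT_{Q'}^2\ge-\eta\|w\|^2-C_\eta T_{Q'}^2. \tag{25}$$

*Step 3: polynomial approximation on $\Gamma$.* Let $x_Q$ be the image of the center of $Q$. Let $p$ be the polynomial of Lemma A.1 for $f^o=g*\nu$ on $B(x_Q,C\ell)$. Let $\tilde\Phi$ and $\tilde\phi$ be the Taylor polynomials of degree $2k-1$ of $\Phi$ at the center of $Q$ and of $\phi$ at $(x_Q,f^o(x_Q))$. Then $P_Q=\tilde\phi(\tilde\Phi,p\circ\tilde\Phi)$ has bounded degree.

In $\bar u$, replace successively $\Phi$ by $\tilde\Phi$, $\phi$ by $\tilde\phi$, and $f^o$ by $p$. Since $f^o$ is uniformly Lipschitz, the first two replacements each cost $O(\ell^{2k})$. The third is controlled by (14). Thus
$$e_Q:=\sup_Q|\bar u-P_Q|\le C\ell^{2k}\big(1+\rho_\nu(x_Q,\ell)\big).$$
The points $x_Q$ are $c\ell$-separated, so (13) gives $\sum_Q\ell^me_Q\le C\varepsilon$.

*Step 4: absorption.* For $y\in Q'\subset Q$, equivalence of polynomial norms gives
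$$|\bar u(y)-\bar u(y_{Q'})|\le2e_Q+C\eta\sup_Q|P_Q|\le Ce_Q+C\eta\,\ell^{-m}\int_Q|\bar u| .$$
Combine this with (25), integrate, and sum over cubes and charts. By (23) and (24),
$$I\le C\eta\Big(\|w\|^2+\int_\Gamma|u|\,d\mathcal H^m\Big)+C_\eta\varepsilon\le C'\eta I+C_\eta\varepsilon .$$
Choose $\eta$ with $C'\eta\le1/2$. Then
$$\|w\|^2\le C\varepsilon=C\ell^\tau. \tag{26}$$

*Step 5: short expansions.* Let $f$ be a combination of at most $s$ translates of $g$. For $r=cs^{-1/m}$ with $c$ small, there are $2s+|X_S|$ disjoint balls of radius $r$ centered on $\Gamma$. Choose $s$ of them that contain no center of $f$ and no point of $X_S$. On each, place a rescaled copy of a fixed nonnegative bump function equal to $1$ on the concentric half-ball. Let $v$ be the sum of these bumps times the field $v_0$ from the proof of Theorem IV.2 (iii). By (2) and (9),
$$\langle f,v\rangle=0,\qquad\langle f^*,v\rangle=\mathcal E'(f^*)v\ge csr^m\ge c,\qquad\|v\|^2\le Csr^{d-2k}\le Cr^{-\tau}.$$
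The Cauchy–Schwarz inequality proves (11).

Apply (11) to $f^o$, with $s=N_s(f^o)+|X_S|+1$. With (26), it gives $N_s(f^o)\ge c\ell^{-m}$. With (8), it gives $\|w\|^2\ge c\ell^\tau$. By (21), this proves (10).

*Step 6: the violation probability.* The upper bound follows from (8). For the lower bound, draw $M+1$ points and delete one with nonzero reaction. The minimizer must change, by uniqueness of the coefficients in (5). The new minimizer violates the deleted constraint, since otherwise it would solve the full problem. By exchangeability,
$$(M+1)\,\mathbb E\operatorname{Viol}(f^o_M)\ge\mathbb EN_s(f^o_{M+1})\ge cM^\theta,$$
where the subscripts denote sample sizes. ∎

### Proof of Proposition VI.1

The function $f^*=\psi$ satisfies (9) with $\Gamma=K$, $m=d$, and $\lambda=1$. Hence (23) holds, with $u=w$. By Theorem IV.2 (i), $f^o=g*\nu$ with $\nu\ge0$ supported in $K$. For $v_0\in C_c^\infty$ equal to $1$ on $K$, we get $\|\nu\|_1=\langle f^o,v_0\rangle\le\|\psi\|\|v_0\|$.

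Apply (13) and (14) to $u=g*(\nu-\mathbf 1_K\,dx)$. The errors $e_Q$ of polynomial approximation on the cubes of side $\ell$ satisfy $\sum_Q\ell^de_Q\le C\ell^{2k}$. If every subcube of side $\eta\ell$ contains a sampled point, Step 4 of the preceding proof applies with $u(y_{Q'})\ge0$ in place of (25). For a small fixed $\eta$, it gives $\|w\|^2\le C\ell^{2k}$. By (12), this event has probability at least $1-CM^{-2}$ for a suitable dyadic $\ell\asymp(\log M/M)^{1/d}$.

Step 5 applies with $m=d$ and $\tau=2k$, and yields $\|w\|^2\ge c(N_s(f^o)+1)^{-2k/d}$. Therefore $N_s(f^o)\ge c\ell^{-d}\ge cM/\log M$. ∎
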